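# Warped regression with an unknown copula can be harder than its numerator and its denominator

Claude

*Autonomous unpublished manuscript*

**Abstract:** The multivariate warping method of Chagny, Laloë and Servien writes a regression function as a quotient whose denominator is the copula density of the design. We determine the minimax rate in this model, up to a logarithmic factor, when the numerator and the denominator lie in arbitrary anisotropic Nikol'skiĭ balls. The marginals and the smoothness indices are known, the noise is Gaussian, the copula density is bounded above and below, and no uniform bound is put on the regression function. The rate can be polynomially slower than those of both the numerator and the denominator. For isotropic indices $\alpha$ (denominator) and $\beta$ (numerator) in dimension $d\ge2$, it is
$$n^{-2\alpha/(2\alpha+d)}+n^{-2\beta/(2\beta+d)}+n^{-4\alpha\beta/d^2},$$
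with no logarithmic gap outside two critical curves. In the anisotropic case it is not a function of the harmonic means of the indices. For isotropic $\alpha,\beta<d/2$, we also show that the plug-in estimator with compactly supported kernels misses this rate by a power of $n$, for every pair of small deterministic bandwidths.

**MSC 2020 subject classifications:** Primary 62G08; secondary 62C20, 62H05.

## 1. Introduction

Consider the regression model
$$Y=r(\mathbf X)+\varepsilon, \tag{1}$$
where the design $\mathbf X$ has a possibly unbounded support in $\mathbb R^d$, $d\ge2$, and $\varepsilon\sim\mathcal N(0,\sigma^2)$, $\sigma>0$, is independent of $\mathbf X$. We observe $n$ independent copies of $(\mathbf X,Y)$. We ask how much is lost in the estimation of $r$ when the dependence structure of $\mathbf X$ is unknown.

Warped estimators (Yang, 1981; Kerkyacharian and Picard, 2004; Chagny, 2015) transform the design by its distribution function. Chagny et al. (2019) extended them to $d\ge2$ by applying the marginal distribution functions coordinatewise. Let $\widetilde F$ be this map, write $r=g\circ\widetilde F$, and let $c$ be the copula density. A kernel average of the responses then estimates the product $cg$, so their smoothness assumption bears on $cg$. If $cg$ has Nikol'skiĭ smoothness $\beta$ and $c$ is known, they obtain the rate $n^{-2\bar\beta/(2\bar\beta+d)}$, where $\bar\beta$ is the harmonic mean of $\beta$. If $c$ has smoothness $\alpha$, they estimate it at the rate $n^{-2\bar\alpha/(2\bar\alpha+d)}$. Their Proposition 5.1 bounds the risk of the quotient by the worse of the two risks, with a constant that involves $\|g\|_\infty$.

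The same principle appears in later work. Comte and Marie (2021) prove it for the Nadaraya–Watson estimator with two bandwidths, under assumptions that make the numerator bounded. The closest result to ours is due to Ferrere et al. (2026). In an additive model with Sobolev density-weighted components and Hölder marginal densities, they show that the worse of the two rates is minimax. In all these results, one of the two factors is controlled uniformly in space.

A Nikol'skiĭ ball gives no such control when $\bar\beta<d/2$. We show that the principle can then fail for every estimator. With known marginals and a copula density bounded above and below, we compute the minimax exponent for all $\alpha,\beta\in(0,\infty)^d$. When the two vectors are proportional, the rate is
$$n^{-\frac{2\bar\alpha}{2\bar\alpha+d}}+n^{-\frac{2\bar\beta}{2\bar\beta+d}}+n^{-\frac{4\bar\alpha\bar\beta}{d^2}}, \tag{2}$$
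up to a logarithm on two critical curves. For example, if all indices equal $1$ and $d\ge4$, each factor can be estimated at the rate $n^{-2/(d+2)}$, but their quotient only at the rate $n^{-4/d^2}$. If all indices equal $1/2$, the smoothness of a function with jumps, the two rates are $n^{-1/(d+1)}$ and $n^{-1/d^2}$. It is classical that products of unbounded Besov functions lose regularity (Runst and Sickel, 1996). To our knowledge, the resulting statistical rates have not been identified before.

Section 2 gives the assumptions and defines the exponent. The lower bound is stated in Section 3, and estimators that match it are described in Section 4. Section 5 deals with the original plug-in estimator. Section 6 lists what remains open, and the proofs are in Section 7.

## 2. Warped model and rate exponent

### 2.1. Assumptions

As in Proposition 5.1 of Chagny et al. (2019), the marginal distribution functions $F_1,\dots,F_d$ are continuous and known. Let $\widetilde F(\mathbf x)=(F_1(x_1),\dots,F_d(x_d))$. The data are equivalent to
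$$\mathbf U_l=\widetilde F(\mathbf X_l),\qquad Y_l=g(\mathbf U_l)+\varepsilon_l,\qquad l=1,\dots,n,$$
and $\mathbf U_l$ has density $c$ on $[0,1]^d$. We set $\varphi=cg$. We write $\|\cdot\|$ for the norm of $L^2([0,1]^d)$ and $|E|$ for the volume of a set $E$.

For $\gamma\in(0,\infty)^d$, let $\gamma_j^-$ be the largest integer strictly below $\gamma_j$. The Nikol'skiĭ ball $\mathcal N_2(\gamma,L)$ consists of the functions $f$ on $\mathbb R^d$ with $\|f\|_{L^2}\le L$ such that, for all $j$ and all $z\in\mathbb R$,
$$\|\partial_j^{\gamma_j^-}f\|_{L^2}\le L,\qquad \|\partial_j^{\gamma_j^-}f(\cdot+z\mathbf e_j)-\partial_j^{\gamma_j^-}f\|_{L^2}\le L|z|^{\gamma_j-\gamma_j^-}.$$
Fix $L>0$ and $0<m_c<1<M_c$. Let $\Theta$ be the set of pairs $(c,g)$ satisfying the following assumptions.

- $(H_c)$ The function $c$ is a copula density, and $m_c\le c\le M_c$.
- $(H_{c,\alpha})$ The function $c-1$ is the restriction to $[0,1]^d$ of an element of $\mathcal N_2(\alpha,L)$.
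- $(H_{cg,\beta})$ The function $\varphi$ is the restriction to $[0,1]^d$ of an element of $\mathcal N_2(\beta,L)$.

In all our lower bounds the extensions by zero belong to the balls. These bounds therefore also hold under the convention of Chagny et al. (2019), who extend $cg$ by zero.

For $\widehat r=\widehat g\circ\widetilde F$, the loss is
$$\|\widehat r-r\|_{\mathbf X}^2=\int(\widehat r-r)^2\,d\mathbb P_{\mathbf X}=\int(\widehat g-g)^2c,$$
which is comparable to $\|\widehat g-g\|^2$ by $(H_c)$. The minimax risk is
$$\mathcal R_n=\inf_{\widehat r}\sup_{(c,g)\in\Theta}\mathbb E\|\widehat r-r\|_{\mathbf X}^2 .$$
All statements are for $n$ large enough. The constants in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $d,\alpha,\beta,L,m_c,M_c,\sigma$, and on the kernels in Section 5.

### 2.2. The exponent

Set
$$a_j=\frac1{2\alpha_j},\qquad b_j=\frac1{2\beta_j},\qquad A=\sum_ja_j=\frac d{2\bar\alpha},\qquad B=\sum_jb_j=\frac d{2\bar\beta}.$$
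The two classical rates are $n^{-1/(1+A)}$ and $n^{-1/(1+B)}$. The quantity (2) has order $n^{-1/\Lambda^*}$, where
$$\Lambda^*=\max\{1+A,\ 1+B,\ AB\}.$$
For $p\ge0$, let
$$v(p)=\min\Big\{1,\sum_{j=1}^d\min(pb_j,a_j)\Big\},\qquad \rho(p)=1+p-v(p)>0,$$
and define
$$\Lambda=\max\left\{1+B,\ \ 1+\max_{0\le p\le1}\frac{A-v(p)}{\rho(p)},\ \ \max_{0\le p\le1}\frac{A-v(p)+\min(1,pB)}{\rho(p)}\right\}. \tag{3}$$
The numerators and denominators in (3) are piecewise affine, so only finitely many values of $p$ need to be examined. The formula simplifies under a compatibility condition on the two anisotropies.

- $(H_{comp})$ For every $j$, $b_j\le Ba_j$.

**Proposition 2.1.** *We have $\max(1+A,1+B)\le\Lambda\le\Lambda^*$. Moreover, $\Lambda=\Lambda^*$ if $(H_{comp})$ holds, or if $\alpha$ and $\beta$ are proportional.*

In general, $\Lambda$ is not determined by $\bar\alpha$ and $\bar\beta$. Take $d=2$ and $\alpha=(1/4,1)$. Then $\beta=(1/4,1)$ gives $\Lambda=25/4$, whereas $\beta=(1,1/4)$ gives $\Lambda=4$. In both cases $1+A=1+B=7/2$.

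The middle term of (3) can also be the only maximal one. For $\alpha=(2,1/20)$ and $\beta=(1/4,1)$ it equals $172/13$, attained at $p=1/8$, while the last term equals $164/13$.

## 3. Minimax lower bound

**Theorem 3.1.** *For all $\alpha,\beta\in(0,\infty)^d$, we have $\mathcal R_n\gtrsim n^{-1/\Lambda}$.*

The proof is in Section 7.2. Like Ferrere et al. (2026), we keep the numerator fixed and vary the design density. The new ingredient is that both are concentrated on the same small box.

Let us explain the term $n^{-1/(AB)}$. Assumption $(H_{c,\alpha})$ allows $c$ to oscillate with constant amplitude on cells of volume $1/n$, provided it does so only on a set of volume $n^{-1/A}$. Assumption $(H_{cg,\beta})$ allows $\varphi$ to have a peak on a box of that volume, with squared norm $(n^{-1/A})^{1/B}$. Condition $(H_{comp})$ says that the cells fit into the box. A fixed proportion of the cells contain no observation, and there $\varphi/c$ cannot be recovered even if $\varphi$ is known.

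It follows that the supremum norm in Proposition 5.1 of Chagny et al. (2019) cannot be replaced by any $L^q$ norm with $q$ finite, whichever estimator is used.

**Corollary 3.1.**

*(i) Over $\{(c,g)\in\Theta:\|g\|_\infty\le1\}$, the minimax risk has order $n^{-1/(1+A)}+n^{-1/(1+B)}$.*

*(ii) For every $q\in[1,\infty)$ and $d\ge2$, there are isotropic indices $\alpha,\beta$ for which the minimax risk over $\{(c,g)\in\Theta:\|g\|_{L^q}\le1\}$ exceeds this order by a power of $n$.*

## 4. Matching upper bounds

### 4.1. Collection of estimators

We use piecewise polynomial projection kernels, which have no boundary bias. Fix an integer $N\ge\max_j\max(\alpha_j,\beta_j)$. For integers $i,k\ge0$, let $\mathcal S_i$ and $\mathcal Q_k$ be the partitions of the cube into boxes with sides $(2^{-\lceil ib_j\rceil})_j$ and $(2^{-\lceil ka_j\rceil})_j$ respectively. These boxes have volumes of order $2^{-iB}$ and $2^{-kA}$.

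Let $P_i$ and $\Pi_k$ be the orthogonal projections onto the functions that are polynomials of degree at most $N$ in each variable on each box of $\mathcal S_i$ and $\mathcal Q_k$ respectively. We use the same letters for their kernels, and set $P_{-1}=\Pi_{-1}=0$. With $\nu=\log_2n$ and $J=\lceil\nu/(1+B)\rceil$, define
$$\widehat\varphi(\mathbf u)=\frac1n\sum_{l=1}^nY_lP_J(\mathbf u,\mathbf U_l),\qquad 
\widehat c_k(\mathbf u)=m_c\vee\Big(M_c\wedge\frac1n\sum_{l=1}^n\Pi_k(\mathbf u,\mathbf U_l)\Big).$$

### 4.2. The simple case of compatible anisotropies

The denominator should be estimated at a finer resolution where the numerator is large. Let $\mu=2B/(B-1)$ if $B>1$, and $\mu=0$ otherwise. Set
$$\lambda(z)=\lfloor\log_2\max(1,|z|)\rfloor,\qquad k(s)=\Big\lceil\frac{\nu+\mu s}{1+A}\Big\rceil,$$
and
$$\widehat g(\mathbf u)=\frac{\widehat\varphi(\mathbf u)}{\widehat c_{k(\lambda(\widehat\varphi(\mathbf u)))}(\mathbf u)},\qquad \widehat r=\widehat g\circ\widetilde F. \tag{4}$$
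A bandwidth given by a power of a pilot estimate goes back to Abramson (1982). Here the pilot is the numerator, and the bandwidth is that of the denominator.

**Theorem 4.1.** *If $B\ne1$ and $AB\ne1+A$, the estimator (4) satisfies*
$$\sup_\Theta\mathbb E\|\widehat r-r\|_{\mathbf X}^2\lesssim n^{-1/\Lambda^*}.$$
*In the two excluded cases, the bound holds with an additional factor $(\ln n)^2$.*

With Proposition 2.1 and Theorem 3.1, this gives the exact order of the risk.

**Corollary 4.1.** *Assume that $(H_{comp})$ holds or that $\alpha$ and $\beta$ are proportional. If $B\neq1$ and $AB\ne1+A$, then $\mathcal R_n$ has the order (2).*

### 4.3. Arbitrary anisotropies

**Theorem 4.2.** *For all $\alpha,\beta\in(0,\infty)^d$,*
$$n^{-1/\Lambda}\lesssim\mathcal R_n\lesssim(\ln n)^6\,n^{-1/\Lambda}.$$

The estimator is defined in Section 7.5. It splits the estimated numerator into frequency bands, as in a paraproduct (Bony, 1981). Some bands are divided by their own estimate of $c$, computed from the design. For the other bands, the factor $1/c$ is learned from the responses by least squares. The stability of this last step is obtained as in Cohen et al. (2013). The upper bounds use only that the noise is centered with finite variance.

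## 5. Plug-in regression estimate

Let $K$ and $W$ be products of $d$ bounded functions, each supported in $[-1,1]$ and of integral one. Write $K_{\mathbf h}$ and $W_{\mathbf h'}$ for the usual rescaled kernels. Estimator (20) of Chagny et al. (2019) is $\widehat r_{\mathbf h,\mathbf h'}=\widehat g_{\mathbf h,\mathbf h'}\circ\widetilde F$, where
$$\widehat g_{\mathbf h,\mathbf h'}=\frac{\widetilde\varphi_{\mathbf h}}{\widetilde c_{\mathbf h'}}\mathbf 1_{\widetilde c_{\mathbf h'}\ge m_c/2},\qquad 
\widetilde\varphi_{\mathbf h}=\frac1n\sum_lY_lK_{\mathbf h}(\cdot-\mathbf U_l),\qquad 
\widetilde c_{\mathbf h'}=\frac1n\sum_lW_{\mathbf h'}(\cdot-\mathbf U_l).$$

**Theorem 5.1.** *Assume $A>1$, $B>1$ and $(H_{comp})$. For every large $n$, there is a pair $(c,g)\in\Theta$ such that*
$$\inf_{\mathbf h,\mathbf h'\in(0,1/10]^d}\mathbb E\|\widehat r_{\mathbf h,\mathbf h'}-r\|_{\mathbf X}^2\gtrsim n^{-1/(1+AB)}.$$

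In the isotropic case, the assumptions reduce to $\alpha,\beta<d/2$. Since $1+AB>\Lambda^*$, the plug-in estimator loses a power of $n$. This happens even at indices where the minimax rate is the worse of the two classical rates.

The same pair $(c,g)$ works for all bandwidths. Hence an oracle inequality for the joint selection of $\mathbf h$ and $\mathbf h'$, a question raised in Section 7 of Chagny et al. (2019), cannot yield the minimax rate on $\Theta$ in this range.

## 6. Concluding remarks

The worse of the two rates is minimax for uniformly bounded regression functions. Under the Nikol'skiĭ assumptions alone, it must be replaced by $n^{-1/\Lambda}$. This phenomenon belongs to the model in which smoothness is imposed on $cg$, and we make no claim about classes defined by the smoothness of $g$ itself.

Our estimators use $\alpha$ and $\beta$, and we have not proved adaptation to these indices. We do not know whether any logarithmic factor in Theorem 4.2 is necessary. Finally, the lower bound remains valid when the marginals are unknown, but the upper bounds are proved for known marginals only.

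## 7. Proofs

We use two standard results. The first is Le Cam's inequality (Tsybakov, 2009, Section 2.4): if $h^2=\int(\sqrt{dP}-\sqrt{dP'})^2$, then
$$\int\min(dP^{\otimes n},dP'^{\otimes n})\ge\tfrac12(1-h^2/2)^{2n}. \tag{5}$$

**Theorem 7.1** (Matrix Chernoff inequality; Tropp, 2012, Theorem 1.1)**.** *Let $\Sigma$ be a sum of independent positive semidefinite $D\times D$ random matrices, each of norm at most $R$. If $\lambda_{\min}(\mathbb E\Sigma)\ge m$, then $\mathbb P(\lambda_{\min}(\Sigma)\le m/2)\le De^{-m/(8R)}$.*

We also use the following facts on polynomials of bounded degree. For any such polynomial $f$ and any box $R$,
$$\sup_Rf^2\lesssim|R|^{-1}\int_Rf^2. \tag{6}$$
The kernel of $P_i$ or $\Pi_k$ vanishes unless its two arguments are in the same box $R$, and is then $O(1/|R|)$. These projections are therefore uniformly bounded on $L^\infty$.

**Lemma 7.1.** *Let $\psi=1/c$. Uniformly over $\Theta$ and $i,k\ge-1$,*
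$$\|\varphi-P_i\varphi\|^2\lesssim2^{-i},\qquad\|c-\Pi_kc\|^2\lesssim2^{-k},\qquad\|\psi-\Pi_k\psi\|^2\lesssim2^{-k}.$$

*Proof.* The operator $P_i$ is a product of commuting orthogonal projections $P_i^{(j)}$, one for each variable. Hence $\|\varphi-P_i\varphi\|\le\sum_j\|\varphi-P_i^{(j)}\varphi\|$.

Let $e=\beta_j^-$, and let $I$ be an interval of length $h$. By repeated use of the Poincaré inequality, the squared $L^2(I)$ distance of a function $f$ to the polynomials of degree at most $e$ is
$$\lesssim h^{2e-1}\iint_{I\times I}|f^{(e)}(z)-f^{(e)}(z')|^2\,dz\,dz'.$$
Sum over the intervals of length $h=2^{-\lceil ib_j\rceil}$ and integrate in the other variables. This gives $\|\varphi-P_i^{(j)}\varphi\|^2\lesssim h^{2\beta_j}\le2^{-i}$. The same argument applies to $c$.

For $\psi$ we use the telescoping argument of Meyer (1981). Take $\Phi\in C_c^\infty(\mathbb R)$ with $\Phi(z)=1/z$ on $[m_c,M_c]$, and let $c_s=(\Pi_s-\Pi_{s-1})c$. Then $\|\psi-\Phi(\Pi_kc)\|\lesssim2^{-k/2}$, and
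$$\Phi(\Pi_kc)=\Phi(0)+\sum_{s=0}^kT_s,\qquad T_s=c_s\int_0^1\Phi'(\Pi_{s-1}c+zc_s)\,dz.$$
Rescale a box $Q\in\mathcal Q_s$ to the unit cube. There, $\Pi_{s-1}c$ and $c_s$ are uniformly bounded polynomials, so the derivatives of order $N+1$ of $T_s$ are $\lesssim\sup_Q|c_s|$. After this rescaling, the boxes of $\mathcal Q_k$ inside $Q$ have diameter $\lesssim2^{-(k-s)a_*}$, where $a_*=\min_ja_j$. Taylor's formula and (6) give
$$\|T_s-\Pi_kT_s\|\lesssim2^{-(k-s)(N+1)a_*}\,2^{-s/2}.$$
Since $(N+1)a_*>1/2$, the sum over $s\le k$ is $\lesssim2^{-k/2}$. ∎

We have $\mathbb EY^2\le\sigma^2+L^2/m_c$, and truncation to $[m_c,M_c]$ does not increase the distance to $c$. The bias–variance decomposition therefore gives
$$\mathbb E\|\widehat\varphi-\varphi\|^2\lesssim2^{-J}+\frac{2^{JB}}n\lesssim n^{-1/(1+B)}, \tag{7}$$
$$\mathbb E(\widehat c_k(\mathbf u)-c(\mathbf u))^2\lesssim(c-\Pi_kc)^2(\mathbf u)+\frac{2^{kA}}n. \tag{8}$$
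For any function $\widehat c$ with values in $[m_c,M_c]$, we also have the pointwise bound
$$|\widehat\varphi/\widehat c-g|\lesssim|\widehat\varphi-\varphi|+|\varphi|\,|\widehat c-c|. \tag{9}$$

Finally, we extend $v$ and $\rho$ by homogeneity. For $x,y\ge0$, set
$$v_0(x,y)=\sum_j\min(xb_j,ya_j),\qquad v(x,y)=\min\{y,v_0(x,y)\},\qquad\rho(x,y)=x+y-v(x,y),$$
so that $v(p)=v(p,1)$ and $\rho(p)=\rho(p,1)$.

### 7.1. Proof of Proposition 2.1

Taking $p=0$ in (3) gives $\Lambda\ge1+A$, and $\Lambda\ge1+B$ by definition.

Write $v=v(p)$ and $\rho=\rho(p)$. Since $v\le pB$,
$$\frac{A+1-v}{\rho}\le\frac{A+1-v}{1-v+v/B}\le\max(1+A,AB),$$
because the middle expression is monotone in $v\in[0,1]$. This bounds the last term of (3). It also bounds the middle term when $\rho\le1$. When $\rho>1$, we have $1+(A-v)/\rho\le1+A$. Thus $\Lambda\le\Lambda^*$.

For the equality, we may assume $AB>\max(1+A,1+B)$, which forces $A,B>1$. Proportional indices then satisfy $(H_{comp})$, since $b_j/B=a_j/A$. Under $(H_{comp})$, the choice $p=1/B$ gives $v=1$ and $\rho=1/B$. The last ratio in (3) then equals $AB$. ∎

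### 7.2. Proof of Theorem 3.1

**Reduction.** Define
$$\Delta(x,y)=yA-v(x,y)+\min\{y,\max(xB,\rho(x,y))\}.$$
We shall prove that $\mathcal R_n\gtrsim n^{-1/(1+B)}$, and that
$$\mathcal R_n\gtrsim n^{-\rho(p)/\Delta(p,1)}\quad\text{for each fixed }p\in[0,1]\text{ with }v_0(p,1)\le1. \tag{10}$$

This is enough, for the following reasons. If $v_0(p,1)>1$, then $A>1$ and the two ratios in (3) are $(A-1)/p$ and $A/p$. They increase when $p$ is lowered until $v_0(p,1)=1$, so such values of $p$ can be ignored. If $\rho(p)\le1$, then $\Delta(p,1)/\rho(p)$ is the larger of the last two expressions of (3), evaluated at $p$. If $\rho(p)>1$, both expressions are at most $1+A=\Delta(0,1)/\rho(0)$.

**Construction.** Let $\chi\in C^\infty(\mathbb R)$ take values in $[0,1]$, be positive exactly on $(0,1)$, and equal $1$ on $[1/4,3/4]$. Let $\zeta$ be the $1$-periodic function equal to $\chi(2z)-\chi(2z-1)$ on $[0,1]$. It has mean zero and equals $1$ on $[1/8,3/8]$. It vanishes only at the multiples of $1/2$, where all its derivatives vanish.

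Let $y>0$ and $x=py$. Write $v=v(x,y)=v_0(x,y)$ and $\rho=\rho(x,y)$. Set
$$s_j=2^{-\lceil xb_j\rceil},\qquad q_j=2^{-\lceil ya_j\rceil},\qquad t_j=\max(s_j,q_j).$$
The box $T=\prod_j[0,t_j]$ has volume $\asymp2^{-v}$ and is tiled by cells $Q$ with sides $(q_j)_j$. For a small constant $\kappa>0$, let $H=\kappa2^{x(B-1)/2}$ and $\eta=\kappa2^{(v-y)/2}\le\kappa$. Define
$$Z(\mathbf u)=\mathbf 1_T(\mathbf u)\prod_j\zeta(u_j/q_j),\qquad\varphi_1(\mathbf u)=H\prod_j\chi\Big(\frac{4u_j-t_j/2}{s_j}\Big).$$
The support of $\varphi_1$ is $S=\prod_j[t_j/8,\,t_j/8+s_j/4]\subset T$, and $|S|\asymp2^{-xB}$. For signs $\theta=(\theta_Q)$, put
$$c_\theta=1+\eta\sum_Q\theta_QZ\mathbf 1_Q,\qquad g_\theta=\varphi_1/c_\theta .$$

**Membership in $\Theta$.** Each $Z\mathbf 1_Q$ is smooth and has zero integral in each variable. As $d\ge2$, the function $c_\theta$ has uniform marginals. It satisfies $(H_c)$ for small $\kappa$.

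Suppose that a smooth $f$ satisfies $\|\partial_j^kf\|_{L^2}\le\kappa'\delta_j^{\gamma_j-k}$ for all $j$ and $0\le k\le N+1$, with $\delta_j\le1$. Then $f\in\mathcal N_2(\gamma,2\kappa')$, because the increment in the definition of the ball is at most $\kappa'\delta_j^{\gamma_j-\gamma_j^-}\min(2,|z|/\delta_j)$. Here,
$$\|\partial_j^k\varphi_1\|\lesssim H2^{-xB/2}s_j^{-k}\asymp\kappa s_j^{\beta_j-k},\qquad
\|\partial_j^k(c_\theta-1)\|\lesssim\eta2^{-v/2}q_j^{-k}\asymp\kappa q_j^{\alpha_j-k}.$$
Hence $(c_\theta,g_\theta)\in\Theta$ for a small $\kappa$ that does not depend on $y$. We fix such a $\kappa$.

**Overlap.** We claim that
$$\int\varphi_1^2Z^2\gtrsim H^2|S|. \tag{11}$$
The integral factorizes over the coordinates. If $s_j\le q_j$, then $\zeta(u_j/q_j)=1$ on $S$. Otherwise, the $j$-th factor is
$$\frac{s_j}4\int_0^1\chi^2(z)\,\zeta^2\big(\omega(1/8+z/4)\big)\,dz,\qquad\omega=s_j/q_j.$$
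This last integral is positive and continuous in $\omega\ge1$. It tends to $\int\chi^2\int_0^1\zeta^2>0$ as $\omega\to\infty$. It is therefore bounded below, which proves (11).

**Testing.** Let $\theta$ and $\theta'$ differ only at $Q$. The squared Hellinger distance between $\mathcal N(z,\sigma^2)$ and $\mathcal N(z',\sigma^2)$ is $\lesssim\min(1,(z-z')^2)$. The two laws of $(\mathbf U,Y)$ thus satisfy
$$h^2\lesssim\eta^2|Q|+|Q\cap S|\min(1,H^2\eta^2).$$
We have $|Q|\asymp2^{-yA}$ and $H^2\eta^2\asymp2^{xB-\rho}$. Moreover, $|Q\cap S|\le\prod_j\min(s_j,q_j)\le2^{v-xB-yA}$. Hence
$$h^2\lesssim2^{v-yA}\big(2^{-y}+2^{-\max(xB,\rho)}\big)\lesssim2^{-\Delta(x,y)}.$$
Choose $y=\nu/\Delta(p,1)$, so that $h^2\lesssim1/n$. On $Q$ we have $|g_\theta-g_{\theta'}|\ge2\eta\varphi_1|Z|$. By (5), every estimator $\widehat g$ satisfies
$$\mathbb E_\theta\int_Q(\widehat g-g_\theta)^2+\mathbb E_{\theta'}\int_Q(\widehat g-g_{\theta'})^2\gtrsim\eta^2\int_Q\varphi_1^2Z^2 .$$
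Average over $\theta$ and sum over $Q$, as in Assouad's lemma. With (11), we get
$$\mathcal R_n\gtrsim\eta^2H^2|S|\asymp2^{-\rho}=n^{-\rho(p)/\Delta(p,1)},$$
which is (10).

It remains to prove the bound $n^{-1/(1+B)}$. Take $c\equiv1$ and $g_\theta=\kappa2^{-J/2}\sum_{R\in\mathcal S_J}\theta_R\chi_R$, where $\chi_R$ is $\chi^{\otimes d}$ rescaled to $R$. These pairs belong to $\Theta$ by the criterion above. Neighbouring hypotheses satisfy $h^2\lesssim2^{-J(1+B)}\le1/n$. The same argument gives $\mathcal R_n\gtrsim2^{-J}\asymp n^{-1/(1+B)}$. ∎

### 7.3. Proof of Corollary 3.1

(i) The family with $p=0$ and the family with $c\equiv1$ both satisfy $\|g\|_\infty\le1$ for small $\kappa$. They give the lower bound. For the upper bound, apply (7)–(9) to $\widehat\varphi/\widehat c_k$ with $k=\lceil\nu/(1+A)\rceil$, and use $|\varphi|\le M_c$.

(ii) Choose $B>1$ with $\mu=2B/(B-1)\ge q$. Then choose $A$ so large that $AB>\max(1+A,1+B)$, and take the corresponding isotropic indices. The family with $p=1/B$ gives the lower bound $n^{-1/(AB)}$. It satisfies $\|g_\theta\|_{L^q}\le\|g_\theta\|_{L^\mu}\lesssim H|S|^{1/\mu}\asymp\kappa$, so $\|g_\theta\|_{L^q}\le1$ for small $\kappa$. ∎

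### 7.4. Proof of Theorem 4.1

By (6) and Lemma 7.1,
$$\|(P_i-P_{i-1})\varphi\|_\infty\lesssim2^{i(B-1)/2}. \tag{12}$$

Suppose first that $B\le1$. Then $k(s)$ does not depend on $s$, and $\Lambda^*=\max(1+A,1+B)$. By (12), $\|P_J\varphi\|_\infty$ is $O(1)$ if $B<1$ and $O(\ln n)$ if $B=1$. Insert $|\varphi|\le|\varphi-P_J\varphi|+\|P_J\varphi\|_\infty$ in (9). The result follows from (7), (8) and Lemma 7.1.

Suppose now that $B>1$. Then $\|P_i\varphi\|_\infty\le C2^{i(B-1)/2}$ for some constant $C$. For $z\ge2C$, take the largest $i$ for which this bound is at most $z/2$. We obtain
$$|\{|\varphi|\ge z\}|\le4z^{-2}\|\varphi-P_i\varphi\|^2\lesssim z^{-\mu}.$$
The sets $E_s=\{\lambda(\varphi)=s\}$, $s\ge0$, therefore satisfy $|E_s|\lesssim2^{-\mu s}$.

At a point where $|\lambda(\widehat\varphi)-\lambda(\varphi)|\ge2$, the numbers $\max(1,|\widehat\varphi|)$ and $\max(1,|\varphi|)$ differ by a factor of at least $2$. Hence $|\varphi|\le2|\widehat\varphi-\varphi|$ at such a point. By (9),
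$$\|\widehat g-g\|^2\lesssim\|\widehat\varphi-\varphi\|^2+\sum_{s\ge0}4^s\sum_{s'\ge0,\ |s'-s|\le1}\int_{E_s}(\widehat c_{k(s')}-c)^2 .$$
Each integral is $\lesssim|E_s|$. By (8), its expectation is also
$$\lesssim2^{-k(s)}+2^{-\mu s+k(s)A-\nu}\lesssim2^{-(\nu+\mu s)/(1+A)}.$$
Thus
$$\mathbb E\|\widehat g-g\|^2\lesssim n^{-1/(1+B)}+\sum_{s\ge0}\min\Big\{2^{-(\mu-2)s},\ n^{-1/(1+A)}2^{(2-\mu/(1+A))s}\Big\}.$$

The two expressions in the minimum agree at $s_0=\nu/(A\mu)$, where they equal $n^{-1/(AB)}$. Since $\mu>2$, the sum over $s>s_0$ is $\lesssim n^{-1/(AB)}$. For $s\le s_0$ we use the second expression, which is geometric in $s$. Its sum is $\lesssim n^{-1/(1+A)}+n^{-1/(AB)}$ unless $\mu=2(1+A)$. This exceptional case is $AB=1+A$, and it costs a factor $\ln n$. ∎

### 7.5. Proof of Theorem 4.2

The lower bound is Theorem 3.1. If $B\le1$, then $\Lambda=\Lambda^*$ and Theorem 4.1 applies. We assume $B>1$, so that $\Lambda>2$.

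For all $x,y\ge0$,
$$yA-v(x,y)\le(\Lambda-1)\rho(x,y), \tag{13}$$
$$yA-v(x,y)+\min(y,xB)\le\Lambda\,\rho(x,y). \tag{14}$$
For $x<y$, these follow from (3) by homogeneity. For $x\ge y$, they follow from $\rho(x,y)\ge y$ and $\Lambda\ge1+A$. Also, $\rho(x,y)=x+(y-v_0(x,y))_+$ is convex in $y$ and minimal at $y=0$. It is therefore nondecreasing in $y$, and it is at least $y-xB$.

Put $\nu'=\nu-3\log_2\nu$ and $\tau=\nu'/\Lambda$. We construct an estimator with risk $\lesssim\nu^42^{-\tau}\le\nu^6n^{-1/\Lambda}$. Split the data into three parts of size $n_0=\lfloor n/3\rfloor$. Compute $\widehat\varphi$ on the first part and the $\widehat c_k$ on the second.

**Step 1: bands of the numerator.** Lemma 7.1 gives a constant $L_1$ such that $\|(P_i-P_{i-1})\varphi\|\le L_12^{-i/2}$ on $\Theta$. For $0\le i\le J$, let $f_i$ be the projection of $(P_i-P_{i-1})\widehat\varphi$ onto the centered $L^2$ ball of radius $L_12^{-i/2}$. By orthogonality of the bands and (7),
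$$\mathbb E\Big\|\sum_if_i-\varphi\Big\|^2\le\mathbb E\|\widehat\varphi-\varphi\|^2\lesssim2^{-\tau}. \tag{15}$$

**Step 2: a resolution for each band.** For $w\in\{c,\psi\}$, let $w_k=(\Pi_k-\Pi_{k-1})w$. Then $\|w_k\|^2\lesssim2^{-k}$ and $\|w_k\|_\infty\lesssim1$.

For $S\in\mathcal S_i$ and $Q\in\mathcal Q_k$, we have $|S\cap Q|\lesssim2^{v_0(i,k)}|S||Q|$. By (6),
$$\|f_iw_k\|^2\le\sum_{S,Q}|S\cap Q|\sup_Sf_i^2\,\sup_Qw_k^2\lesssim2^{v_0(i,k)-i-k}.$$
We also have $\|f_iw_k\|^2\lesssim\|f_i\|^2\lesssim2^{-i}$. Together, these bounds read
$$\|f_iw_k\|^2\lesssim2^{-\rho(i,k)}. \tag{16}$$

Let $y_i$ be a solution of
$$y_iA-v(i,y_i)+\min(y_i,iB)=\nu'. \tag{17}$$
The left-hand side is continuous in $y_i$, vanishes at $0$, and is at least $y_iA$. So a solution exists, and $y_i\le\nu/A$. By (14), $\rho(i,y_i)\ge\tau$.

Put $k_i=\lceil y_i\rceil$. For $k>k_i$, we have $\rho(i,k)\ge\max(\tau,k-iB)$. Summing the square roots of (16) over these $k$ gives
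$$\|f_i(w-\Pi_{k_i}w)\|\lesssim\nu2^{-\tau/2},\qquad w\in\{c,\psi\}. \tag{18}$$
Divide $\{0,\dots,J\}$ into $I_1=\{i:y_i\le iB\}$ and $I_2=\{i:y_i>iB\}$.

**Step 3: bands handled by the design.** For $i\in I_1$, equation (17) gives $y_iA-i-\nu'=-\rho(i,y_i)\le-\tau$. By (8), (18) and the independence of the first two parts,
$$\mathbb E\|f_i(1/\widehat c_{k_i}-\psi)\|^2\lesssim\nu^22^{-\tau}+2^{k_iA-i}/n\lesssim\nu^22^{-\tau}.$$
Hence $G=\sum_{i\in I_1}f_i/\widehat c_{k_i}$ satisfies $\|G\|\lesssim1$ and
$$\mathbb E\Big\|G-\sum_{i\in I_1}f_i\psi\Big\|^2\lesssim\nu^42^{-\tau}. \tag{19}$$

**Step 4: a linear model for the other bands.** Let $D=\lceil2^{(\Lambda-1)\tau}\rceil$. For $i\in I_2$ and $0\le k\le k_i$, let $\mathcal Q_{i,k}$ consist of the $D$ boxes $Q\in\mathcal Q_k$ with the largest values of $\int_Qf_i^2$. Ties are broken in a fixed order, and all boxes are kept if there are fewer than $D$.

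Let $\mathcal W$ be the span of the functions $f_i\,\pi\,\mathbf 1_Q$, where $i\in I_2$, $k\le k_i$, $Q\in\mathcal Q_{i,k}$, and $\pi$ is a polynomial of degree at most $N$ in each variable. This space depends only on the first part of the data, and
$$\dim\mathcal W\lesssim\nu^2D\lesssim n2^{-\tau}. \tag{20}$$
It contains
$$w^*=\sum_{i\in I_2}\sum_{k\le k_i}\sum_{Q\in\mathcal Q_{i,k}}f_i\psi_k\mathbf 1_Q .$$

We claim that the discarded part $\delta_{i,k}=\sum_{Q\notin\mathcal Q_{i,k}}\int_Qf_i^2\psi_k^2$ is $\lesssim2^{-\tau}$. If $\rho(i,k)\ge\tau$, this follows from (16). Suppose that $\rho(i,k)<\tau$. Each discarded box satisfies $\int_Qf_i^2\le\|f_i\|^2/D$, so (6) gives
$$\delta_{i,k}\lesssim\frac{2^{-i}}D\sum_Q\sup_Q\psi_k^2\lesssim\frac{2^{kA-k-i}}D.$$
By (13) and $\Lambda>2$,
$$kA-k-i=kA-v(i,k)-\rho(i,k)\le(\Lambda-2)\rho(i,k)\le(\Lambda-2)\tau,$$
and the claim follows.

There are $O(\nu^2)$ pairs $(i,k)$. With (18), we get $\|w^*-\sum_{i\in I_2}f_i\psi\|\lesssim\nu^22^{-\tau/2}$. Since $g=\varphi\psi$, inequalities (15) and (19) give
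$$\mathbb E\|g-G-w^*\|^2\lesssim\nu^42^{-\tau}. \tag{21}$$

**Step 5: stability of the model.** For $i\in I_2$, we have $v_0(i,y_i)\le iB<y_i$. By (17), the boxes of the common refinement of $\mathcal S_i$ and $\mathcal Q_{k_i}$ thus have volume
$$\asymp2^{-(iB+y_iA-v_0(i,y_i))}=2^{-\nu'}.$$
Let $R_i$ be the orthogonal projection onto the piecewise polynomials of degree at most $2N$ in each variable on this refinement. The $R_i$ commute, since they are tensor products of projections onto nested univariate spaces. The space $\mathcal W$ lies in the sum of their ranges.

Every $f\in\mathcal W$ is therefore the orthogonal sum of the functions $R_i\prod_{i'\in I_2,\,i'<i}(\mathrm{Id}-R_{i'})f$, $i\in I_2$. Apply (6) to each of them, and then the Cauchy–Schwarz inequality. We obtain
$$\|f\|_\infty^2\lesssim\nu2^{\nu'}\|f\|^2=\frac n{\nu^2}\|f\|^2 .$$
Consequently, any orthonormal basis of $\mathcal W$, viewed as a vector-valued function $\mathbf w$, satisfies $|\mathbf w(\mathbf u)|^2\lesssim n/\nu^2$.

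Condition on the first two parts of the data. Let $\Sigma=n_0^{-1}\sum_l\mathbf w(\mathbf U_l)\mathbf w(\mathbf U_l)^\top$, where the sum runs over the third part, and let $\Omega=\{\lambda_{\min}(\Sigma)>m_c/2\}$. By $(H_c)$, $\lambda_{\min}(\mathbb E\Sigma)\ge m_c$. Theorem 7.1 gives, for some constant $C$,
$$\mathbb P(\Omega^c)\lesssim ne^{-\nu^2/C}\lesssim1/n.$$

**Step 6: least squares.** On $\Omega$, let $\widehat w$ minimize $\sum_l(Y_l-G(\mathbf U_l)-w(\mathbf U_l))^2$ over $w\in\mathcal W$, the sum again running over the third part. On $\Omega^c$, or if $\mathcal W=\{0\}$, let $\widehat w=0$. The estimator is $\widehat g=G+\widehat w$.

On $\Omega$, the vector $((\widehat w-w^*)(\mathbf U_l))_l$ is the orthogonal projection of $((g-G-w^*)(\mathbf U_l)+\varepsilon_l)_l$ onto a space of dimension $\dim\mathcal W$. Neither this space nor $\Omega$ depends on the noise of the third part. Conditionally on the first two parts, it follows that
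$$\mathbb E\big[\|\widehat w-w^*\|^2\mathbf 1_\Omega\big]\le\frac2{m_c}\Big(M_c\|g-G-w^*\|^2+\frac{\sigma^2\dim\mathcal W}{n_0}\Big).$$
On $\Omega^c$, the loss is $\|g-G\|^2\lesssim1$. Using (20) and (21), we conclude that $\mathbb E\|\widehat g-g\|^2\lesssim\nu^42^{-\tau}$. ∎

### 7.6. Proof of Theorem 5.1

Let $w_0=n^{-AB/(1+AB)}$, and let $\delta\in(0,1)$ be a constant to be chosen. Use the construction of Section 7.2 with $p=1/B$ and with $y$ defined by $2^{-yA}=\delta w_0$. By $(H_{comp})$, we have $t_j=s_j$, $v=y$ and $\eta=\kappa$. Moreover, $H\ge\kappa$, $|T|\asymp|S|$, and
$$H^2|T|\asymp2^{-x}=\delta^{1/(AB)}n^{-1/(1+AB)}. \tag{22}$$
Translate $T$, $Z$ and $\varphi_1$ by $(1/8,\dots,1/8)$. For large $n$, we then have $T\subset[1/8,1/5]^d$. Set
$$c=1+\kappa Z,\qquad\varphi=\varphi_1+\kappa\chi^{\otimes d},\qquad g=\varphi/c.$$
This pair belongs to $\Theta$ for a small $\kappa$ that does not depend on $\delta$. The implicit constants below do not depend on $\delta$ either.

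Fix the bandwidths. Write $\widehat g=\widehat g_{\mathbf h,\mathbf h'}$ and $w=\min(\prod_jh_j,\prod_jh'_j)$.

**Case $w\le w_0$.** Let $\mathbf u\in[0.4,0.6]^d$. Both kernel windows around $\mathbf u$ lie in $[1/4,3/4]^d$, where $c=1$ and $g=\kappa$. If $nw<2^{-d-1}$, the smaller window is empty with probability at least $1/2$, and then $\widehat g(\mathbf u)=0$.

Suppose that $nw\ge2^{-d-1}$. The variable $\xi=YK_{\mathbf h}(\mathbf u-\mathbf U)-\kappa W_{\mathbf h'}(\mathbf u-\mathbf U)$ is centered, and
$$\mathbb E\xi^2=\sigma^2\|K_{\mathbf h}\|_{L^2}^2+\kappa^2\|K_{\mathbf h}-W_{\mathbf h'}\|_{L^2}^2\asymp\frac1w,\qquad\mathbb E\xi^4\lesssim\frac1{w^3}.$$
Its sample mean $\bar\xi=\widetilde\varphi_{\mathbf h}(\mathbf u)-\kappa\widetilde c_{\mathbf h'}(\mathbf u)$ thus satisfies $\mathbb E\bar\xi^2\asymp(nw)^{-1}$ and $\mathbb E\bar\xi^4\lesssim(nw)^{-2}$. By the Paley–Zygmund inequality, $|\bar\xi|\gtrsim(nw)^{-1/2}$ with probability at least a constant $p_0>0$. By the Markov inequality, $|\widetilde c_{\mathbf h'}(\mathbf u)|\le2\|W\|_{L^1}/p_0$ with probability at least $1-p_0/2$. The error $|\widehat g(\mathbf u)-\kappa|$ equals either $\kappa$ or $|\bar\xi|/\widetilde c_{\mathbf h'}(\mathbf u)$.

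In both situations, the risk at $\mathbf u$ is $\gtrsim\min\{1,(nw)^{-1}\}\ge n^{-1/(1+AB)}$. Integration over $\mathbf u$ concludes this case.

**Case $w>w_0$.** Let $\bar\varphi=K_{\mathbf h}\star\varphi$, so that $|\bar\varphi|\lesssim H$. We show that on $T$ the estimator is close to $\bar\varphi$, while $\bar\varphi$ is far from $g$.

For $\mathbf u\in T$, both windows lie in the cube. The variable $\widetilde\varphi_{\mathbf h}(\mathbf u)$ has mean $\bar\varphi(\mathbf u)$ and variance $\lesssim H^2/(nw_0)$. The variable $\widetilde c_{\mathbf h'}(\mathbf u)$ has mean $1+\kappa W_{\mathbf h'}\star Z(\mathbf u)$ and variance $\lesssim1/(nw_0)$.

Since $\prod_jq_j\le\delta w_0$, some $j$ satisfies $q_j\le\delta^{1/d}h'_j$. The $j$-th factor $Z_j$ of $Z$ has a compactly supported primitive bounded by $q_j$. For any $V\in C_c^1(\mathbb R)$, an integration by parts gives
$$\|W_{j,h'_j}\star Z_j\|_\infty\le\|W_j-V\|_{L^1}+\delta^{1/d}\|V'\|_{L^1}.$$
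Hence $\|W_{\mathbf h'}\star Z\|_\infty\le\omega(\delta)$, where $\omega$ depends only on $W$ and tends to $0$ with $\delta$.

Whether or not the truncation in $\widehat g$ is active,
$$|\widehat g-\bar\varphi|\lesssim|\widetilde\varphi_{\mathbf h}-\bar\varphi|+|\bar\varphi|\,|\widetilde c_{\mathbf h'}-1|.$$
As $nw_0\to\infty$, we obtain, uniformly in the bandwidths,
$$\mathbb E\int_T(\widehat g-\bar\varphi)^2\lesssim H^2|T|\,\big(\omega(\delta)^2+o(1)\big). \tag{23}$$

On the other hand,
$$\int_T(\bar\varphi-g)Z=\int_T(\bar\varphi-\varphi)Z+\kappa\int_T\frac{\varphi Z^2}c .$$
The last term is $\gtrsim H|T|$, by (11) and $\varphi\ge\varphi_1^2/H$. Since $A>1$, some $j$ satisfies $b_j/B<a_j$, and then $q_j/s_j\to0$. We have $\|\partial_j(\bar\varphi-\varphi)\|_\infty\lesssim H/s_j$. An integration by parts in $u_j$ shows that the first term is $O(H|T|q_j/s_j)=o(H|T|)$. The Cauchy–Schwarz inequality now gives
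$$\int_T(\bar\varphi-g)^2\gtrsim H^2|T|. \tag{24}$$

Choose $\delta$ small enough, and then $n$ large enough. Inequalities (23) and (24) give $\mathbb E\|\widehat g-g\|^2\gtrsim H^2|T|$, and (22) completes the proof. ∎

## References

Abramson, I. S. (1982). On bandwidth variation in kernel estimates – a square root law. *Ann. Statist.*, 10(4):1217–1223.

Bony, J.-M. (1981). Calcul symbolique et propagation des singularités pour les équations aux dérivées partielles non linéaires. *Ann. Sci. École Norm. Sup.*, 14(2):209–246.

Chagny, G. (2015). Adaptive warped kernel estimators. *Scand. J. Stat.*, 42(2):336–360.

Chagny, G., Laloë, T., and Servien, R. (2019). Multivariate adaptive warped kernel estimation. *Electron. J. Stat.*, 13(1):1759–1789.

Cohen, A., Davenport, M. A., and Leviatan, D. (2013). On the stability and accuracy of least squares approximations. *Found. Comput. Math.*, 13(5):819–834.

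Comte, F. and Marie, N. (2021). On a Nadaraya-Watson estimator with two bandwidths. *Electron. J. Stat.*, 15(1). arXiv:2001.09445.

Ferrere, B., Gamboa, F., and Loubes, J.-M. (2026). Minimax additive regression under unknown dependent designs. arXiv:2609.39212.

Kerkyacharian, G. and Picard, D. (2004). Regression in random design and warped wavelets. *Bernoulli*, 10(6):1053–1105.

Meyer, Y. (1981). Remarques sur un théorème de J.-M. Bony. *Rend. Circ. Mat. Palermo (2)*, suppl. 1:1–20.

Runst, T. and Sickel, W. (1996). *Sobolev Spaces of Fractional Order, Nemytskij Operators, and Nonlinear Partial Differential Equations*. De Gruyter, Berlin.

Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 12(4):389–434.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer, New York.

Yang, S.-S. (1981). Linear combination of concomitants of order statistics with application to testing and estimation. *Ann. Inst. Statist. Math.*, 33(1):463–470.
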